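# A Short Proof of Global Convergence for the DC Algorithm with Convexity-Preserving Regularizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang and Yamada introduced a class of nonconvex regularizers for least-squares problems, together with a DC (Difference-of-Convex) algorithm. They showed that every limit point of its iterates is a global minimizer, provided that an overall-convexity condition holds, the subproblems have solutions, and the set of minimizers is nonempty and bounded. We give a short, self-contained proof of this theorem. One elementary inequality is applied to each of the two steps of the algorithm, and the result telescopes. The proof uses no subdifferential calculus and no convergence theory of DC programming. It also needs no preliminary proof that the cost function is convex or that the infimal convolution in the regularizer is differentiable. Boundedness of the set of minimizers is not used, and the remaining assumptions also give an $O(1/k)$ bound on the cost gap.**

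***Index Terms*—convexity-preserving regularizers, DC algorithm, infimal convolution, global convergence**

## I. Introduction

A sparse signal is commonly estimated from data $y\in\mathbb{R}^m$ by solving

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\;\; J(x):=\frac12\|y-Ax\|_2^2+\lambda\Psi(x),\tag{1}$$

with a matrix $A\in\mathbb{R}^{m\times n}$, a weight $\lambda>0$ and a regularizer $\Psi$. A nonconvex $\Psi$ can reduce the bias of the estimate, and $J$ stays convex if the data term compensates for the negative curvature of $\lambda\Psi$. The generalized minimax concave penalty [1] and its extensions [2], [3] are designed on this principle.

Zhang and Yamada [4] brought these regularizers into one class and gave a DC algorithm for the resulting problem. Their main theorem [4, Thm. 1] states that, under the conditions recalled below, its limit points minimize $J$ globally. The proof has four stages. It shows that $J$ is convex, computes the subdifferential of an infimal convolution, invokes the theorem that limit points of DC algorithms are critical [5], and converts criticality into optimality by a sum rule. The extended version [6] treats more general data terms. It also prepares for the algorithm by establishing convexity of the cost and differentiability of the infimal convolution, the latter through [7].

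The closest earlier argument known to us comes from Faust, Fawzi and Saunderson [8], who read the DC algorithm as a Bregman proximal point method (see also [9]). When the cost is convex and the subtracted function is convex and differentiable, this reading allows the three-point identity and telescoping argument of Chen and Teboulle [10] to replace the last two stages. The first two stages are still required, since they verify the hypotheses of that argument.

In this paper, we reach the telescoping inequality directly from the two steps of the algorithm. The first step supplies an explicit smooth majorant of the infimal convolution. We decompose the objective of the second step using the majorant *from the next iteration*, after which a single linearization gives the inequality. The telescoped quantity is the classical one from [8], [10]. Our contribution is the shorter derivation.

### *Notation*

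We write $\mathbb{N}=\{0,1,\dots\}$, and $\Gamma_0(\mathbb{R}^d)$ for the proper lower semicontinuous convex functions $\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$. The set on which $f$ is finite is $\operatorname{dom}f$. The *tangent* of a differentiable function $G$ at $a$ is the affine function

$$b\mapsto G(a)+\langle\nabla G(a),b-a\rangle.$$

The main proof takes three elementary facts for granted: a $C^2$ function with positive semidefinite Hessian is convex, a differentiable convex function lies above its tangents, and an infimum of continuous functions is upper semicontinuous.

## II. The Convexity-Preserving Model

This section recalls the setting of [4].

### *A. Formulation*

Fix $\psi_1\in\Gamma_0(\mathbb{R}^n)$, $\psi_2\in\Gamma_0(\mathbb{R}^p)$, $D\in\mathbb{R}^{p\times n}$ and a convex $C^2$ function $\phi:\mathbb{R}^p\to\mathbb{R}$. The regularizer $\Psi(x)$ is $\psi_1(x)$ minus the infimal convolution of $\psi_2$ and $\phi$ at $Dx$. Thus the cost in (1), denoted by $J_{\rm CP}$ in [4], is $J=g-h$ with

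$$g(x):=\frac12\|y-Ax\|_2^2+\lambda\psi_1(x),\tag{2}$$

$$h(x):=\lambda\inf_{v\in\mathbb{R}^p}\{\psi_2(v)+\phi(Dx-v)\}.\tag{3}$$

### *B. Overall-Convexity and Attainment Conditions*

The following are the hypotheses of Propositions 1 and 2 of [4]. We do not use the conclusions of those propositions.

**(A1)** $A^TA\succeq\lambda D^T\nabla^2\phi(z)D$ for all $z\in\mathbb{R}^p$.

**(A2)** The infimum in (3) is attained for all $x\in\mathbb{R}^n$.

Under (A2), $h$ is real-valued, so $\operatorname{dom}J=\operatorname{dom}\psi_1\neq\emptyset$.

## III. Convergence of the DC Algorithm

### *A. The Algorithm and a Linearization Lemma*

---

**Algorithm 1** (Zhang and Yamada [4])

Choose $x_0\in\mathbb{R}^n$. For $k=0,1,\dots$:

**Step 1:** pick

$$v_k\in\underset{v\in\mathbb{R}^p}{\arg\min}\;\psi_2(v)+\phi(Dx_k-v)\tag{4}$$

and set $u_k:=\lambda D^T\nabla\phi(Dx_k-v_k)$.

**Step 2:** pick

$$x_{k+1}\in\underset{x\in\mathbb{R}^n}{\arg\min}\;g(x)-\langle u_k,x\rangle.\tag{5}$$

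---

As in [4], speaking of a sequence generated by Algorithm 1 presupposes that each problem (5) has a solution. The solutions of (4) and (5) need not be unique and may be chosen arbitrarily.

Both steps minimize a convex function plus a differentiable one. The following textbook optimality condition (see, e.g., [11, Ch. 3]) says that the differentiable part may be replaced by its tangent at the minimizer.

**Lemma 1.** Let $F:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ be proper and convex, and let $G:\mathbb{R}^d\to\mathbb{R}$ be differentiable. If $a$ minimizes $F+G$ and $T$ is the tangent of $G$ at $a$, then

$$F(a)+G(a)\le F(b)+T(b)\quad\text{for all }b\in\mathbb{R}^d.$$

*Proof.* The value $F(a)$ is finite, and we may assume that $F(b)$ is finite. For $t\in(0,1)$, minimality of $a$ and convexity of $F$ give

$$F(a)+G(a)\le(1-t)F(a)+tF(b)+G(a+t(b-a)).$$

Subtract the left side, divide by $t$ and let $t\downarrow0$. This gives $0\le F(b)-F(a)+\langle\nabla G(a),b-a\rangle$, which is the claim. □

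### *B. Convergence to a Global Minimizer*

The next statement contains [4, Thm. 1], which additionally assumes that $\arg\min J$ is bounded.

**Theorem 1.** Assume (A1), (A2) and $\arg\min J\ne\emptyset$, and let $(x_k)_{k\in\mathbb{N}}$ be generated by Algorithm 1. Then $J(x_k)\to\min J$, and every limit point of $(x_k)_{k\in\mathbb{N}}$ is a global minimizer of $J$.

*Proof.* Define

$$H_k(x):=\lambda[\psi_2(v_k)+\phi(Dx-v_k)],\qquad \ell_k(x):=h(x_k)+\langle u_k,x-x_k\rangle.$$

By Step 1, $H_k(x_k)=h(x_k)$ and $\nabla H_k(x_k)=u_k$. Hence $\ell_k$ is the tangent of $H_k$ at $x_k$.

*(i) Linearizing Step 1.* Let $\tau$ be the tangent of $\phi$ at $Dx_k-v_k$. Lemma 1, applied to (4) with $F=\psi_2$ and $G=\phi(Dx_k-\cdot)$, gives $h(x_k)\le\lambda[\psi_2(v)+\tau(Dx_k-v)]$ for all $v$. Adding $\langle u_k,x-x_k\rangle$ to both sides and using $\tau\le\phi$, we get

$$\ell_k(x)\le\lambda[\psi_2(v)+\tau(Dx-v)]\le\lambda[\psi_2(v)+\phi(Dx-v)].$$

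The infimum of the right side over $v$ is $h(x)$, and its value at $v=v_k$ is $H_k(x)$. Therefore

$$\ell_k\le h\le H_k.\tag{6}$$

*(ii) Linearizing Step 2.* By (5), $x_{k+1}$ minimizes

$$g-\ell_k=\underbrace{(g-H_{k+1})}_{F}+\underbrace{(H_{k+1}-\ell_k)}_{G}.\tag{7}$$

Here $F$ is $\lambda\psi_1$ plus a $C^2$ function with Hessian $A^TA-\lambda D^T\nabla^2\phi(Dx-v_{k+1})D$, so it is proper and convex by (A1). The tangent of $G$ at $x_{k+1}$ is $\ell_{k+1}-\ell_k$. Using (6), Lemma 1 and (6) again, we obtain for every $x$

$$\begin{aligned}
J(x_{k+1})&\le g(x_{k+1})-\ell_k(x_{k+1})\\
&\le g(x)-H_{k+1}(x)+\ell_{k+1}(x)-\ell_k(x)\\
&\le J(x)+\ell_{k+1}(x)-\ell_k(x).
\end{aligned}\tag{8}$$

*(iii) Summation.* For $x\in\operatorname{dom}J$ and $N\ge1$, summing (8) gives

$$\sum_{k=1}^{N}\big(J(x_k)-J(x)\big)\le\ell_N(x)-\ell_0(x)\le h(x)-\ell_0(x).\tag{9}$$

Take $x\in\arg\min J$. The summands are nonnegative and the bound does not depend on $N$, so $J(x_k)\to\min J$. Finally, $J=g-h$ is lower semicontinuous, because $g$ is lower semicontinuous and $h$ is an infimum of continuous functions indexed by $v\in\operatorname{dom}\psi_2$. Hence every limit point $\bar x$ satisfies $J(\bar x)\le\lim_kJ(x_k)=\min J$. □

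In words, at a minimizer $x$ the number $\ell_k(x)$ rises in each iteration by at least the remaining cost gap, and it can never exceed $h(x)$.

### *C. On the Rate and the Assumptions*

The proof of the main theorem is complete. We now record what else follows from (9), which was derived without assuming that a minimizer exists.

**Corollary 1.** Assume (A1) and (A2), and let $(x_k)_{k\in\mathbb{N}}$ be generated by Algorithm 1.

(a) For all $x\in\operatorname{dom}J$ and $N\ge1$,

$$J(x_N)-J(x)\le\frac{\|A(x-x_0)\|_2^2}{2N}.\tag{10}$$

In particular, $J(x_k)\to\inf J$, and any limit point of $(x_k)_{k\in\mathbb{N}}$ minimizes $J$.

(b) If $\arg\min J$ is nonempty and bounded, then $(x_k)_{k\in\mathbb{N}}$ is bounded, so limit points exist.

*Proof.* (a) By (6) and (5),

$$J(x_{k+1})\le(g-\ell_k)(x_{k+1})\le(g-\ell_k)(x_k)=J(x_k).$$

Hence the left side of (9) is at least $N(J(x_N)-J(x))$. Its right side is at most $H_0(x)-\ell_0(x)$. Since $\nabla^2H_0\preceq A^TA$ everywhere, Taylor's theorem bounds this by $\frac12\|A(x-x_0)\|_2^2$, which proves (10). The other claims follow by letting $N\to\infty$, taking the infimum over $x$, and using lower semicontinuity.

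(b) For this part only, note that $J$ is convex, as observed in [4]. Indeed, it is the supremum over $v\in\operatorname{dom}\psi_2$ of the functions $g-\lambda[\psi_2(v)+\phi(D\cdot-v)]$, each of which is convex as in (ii). Take an open ball that contains $\arg\min J$ and is centered at a minimizer $x_\star$. If $x_k$ lies outside the ball, the segment $[x_\star,x_k]$ meets the boundary sphere at a point $x_k'$, and convexity gives $J(x_k')\le J(x_k)$. If this happened infinitely often, any limit point of these $x_k'$ would be a minimizer on the sphere, a contradiction. □

*Remark 1.* The proof of Theorem 1 uses the form of $g$ and the second derivatives of $\phi$ only to see that $F$ in (7) is convex. The theorem therefore holds for any $g\in\Gamma_0(\mathbb{R}^n)$ and any differentiable convex $\phi:\mathbb{R}^p\to\mathbb{R}$, if (A1) is replaced by convexity of $g-\lambda\phi(D\cdot-v)$ for all $v\in\operatorname{dom}\psi_2$. This is the overall-convexity condition of [6, Thm. 1].

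*Remark 2.* Convergence of the whole sequence can fail, even under the assumptions of [4]. Take $n=1$, $A=0$ and $\psi_2=\phi=0$, and let $\psi_1$ be $0$ on $[-1,1]$ and $+\infty$ elsewhere. Then $x_k=(-1)^k$ is a valid run of Algorithm 1.

## IV. Comparison with Existing Proofs

Table I lists what each route to Theorem 1 must establish or import. The Bregman route is the argument of [8], [10] applied to the present model.

TABLE I
INGREDIENTS OF THREE PROOFS

| Ingredient | Proof in [4] | Bregman route | This paper |
|---|---|---|---|
| Convexity of $J$ | yes | yes | no |
| Differentiability of $h$ (single-valued $\partial h$), with its gradient formula | yes | yes | no |
| Criticality of limit points [5] | yes | no | no |
| Three-point identity | no | yes | no |
| Sum rule, or its elementary case Lemma 1 | yes | yes | Lemma 1 |
| Telescoping sum | not explicit | yes | yes |

The saving comes from (7). The Bregman route splits the same objective as $J+(h-\ell_k)$, so it must first show that $J$ is convex and $h$ is differentiable. Both are statements about functions defined through an inner minimization. In (7), $h$ is replaced by the explicit function $H_{k+1}$, which is differentiable by assumption, and convexity of $g-H_{k+1}$ is read off from (A1). Nothing is lost in (8), because $H_{k+1}$ lies above $h$ and agrees with it at $x_{k+1}$.

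Several ingredients are inherited. The Hessian computation in (ii) appears in the proof of [4, Prop. 1]. The inequality $\ell_k\le h$, proved directly in (i), is the only part of [4, Prop. 2] that we need. The difference $h(x)-\ell_k(x)$ is the Bregman distance underlying [8], [10]. Bounds of the form (10) are familiar from the theory of relative smoothness [12], [13].

## V. Concluding Remarks

We have proved the convergence theorem of Zhang and Yamada by applying one linearization lemma twice and summing. Under the overall-convexity and attainment conditions, the same argument gives an $O(1/k)$ bound on the cost gap whenever a minimizer exists. Boundedness of the solution set serves only to guarantee that limit points exist. Like the original theorem, these results assume that both subproblems are solved exactly.
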